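# The price of stability in moment matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar model of order $r$ can generically match $2r+1$ moments, whereas pole placement guarantees stability for only $r+1$ of them. We determine when this factor of two is asymptotically unavoidable. We consider real discrete-time single-input single-output systems, possibly of infinite order, whose impulse response decays at least like $\exp(-t^\gamma)$ for some $\gamma>0$. The interpolation points may be chosen freely from a closed, conjugate-symmetric set $E$ on or outside the unit circle. Let $\varepsilon>0$. If $E$ misses a point of the circle, there is a single system for which every stable model of order $r$ matches at most $r+O(r^{1/2+\varepsilon})$ moments in $E$. There is also an exponentially stable system with the bound $(1+\varepsilon)r+O(1)$. If $E$ contains the circle, every system in the class has, for infinitely many $r$, a stable model of order $r$ matching at least $(2-\varepsilon)r$ moments.

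## 1 Introduction

Moment matching replaces a system by a low-order model whose transfer function, together with some derivatives, agrees with the original at chosen points. Generically, $k$ moments can be matched with order about $k/2$, and rational interpolation provides such models [2, 15]. They need not be stable when the original system is. This difficulty has been studied for partial realizations [8] and for general interpolation data [1], and it is often handled by modifying the model afterwards [11].

Stability can instead be enforced by prescribing the poles [3]. Burohman, Besselink, Scherpen and Camlibel [6] compute moments from time-domain data, and observe that order $k-1$ allows all poles to be assigned. This roughly doubles the order. They leave the selection of interpolation points open.

One may hope to avoid the doubling by changing the number of moments, moving the interpolation points, or adding a few states. For instance, $\mathcal H_2$-optimal models are stable and match two moments per state [12]. Their interpolation points, however, are the mirror images of their poles, which need not lie where data are available.

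The closest earlier results concern the conjecture of Baker, Gammel and Wills [4] that some subsequence of diagonal Padé approximants converges locally uniformly in a disc of meromorphy, away from the poles. Lubinsky [13] disproved it, and Buslaev [7] gave a holomorphic counterexample. These results concern interpolants of minimal order at one fixed point. To our knowledge, no comparable result allows both free interpolation points and a substantially larger order.

This paper makes three contributions, for the system class described in the abstract.

First, suppose that the closed set $E$ of available points misses some frequency. We construct one stable system such that every model of order $r$ which matches $k$ of its moments in $E$, and has $\nu$ poles outside the closed unit disc, satisfies
$$k-r\le C\sqrt{\nu+1}\;k^{1/2+\varepsilon}.$$
For this system pole placement is optimal up to a lower-order term, however the points in $E$ are selected.

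Second, under the same assumption on $E$, we construct an exponentially stable system that requires order at least $(1-\varepsilon)k$ for all large $k$. A special case is a short disproof of the Baker–Gammel–Wills conjecture.

Finally, we prove a converse. If all frequencies are available, then order $(\frac12+\varepsilon)k$ suffices for every system in the class and infinitely many $k$, with an $\mathcal H_\infty$ error bound. This determines the worst-case asymptotic price of stability for every $E$.

Section 2 states the problems. Sections 3, 4 and 5 treat the three contributions in turn, and Section 6 concludes. Auxiliary results are collected in the appendix.

## 2 Problem formulation

We write $\mathbb T$ for the unit circle and $\Omega=\{z:|z|\ge1\}\cup\{\infty\}$. The reflection of a set $S$ in the real axis is $S^*$, and $f^*(z)=\overline{f(\bar z)}$.

### 2.1 Systems, models and moments

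A system is a transfer function
$$G(z)=\sum_{t\ge0}h_tz^{-t},\qquad h_t\in\mathbb R.$$
Let $\mathcal G$ be the class of systems with $|h_t|\le C\exp(-t^\gamma)$ for some $C,\gamma>0$. Such systems are input-output stable, and all their derivatives extend continuously to $\mathbb T$. The subclass $\mathcal G_{\exp}$ consists of the exponentially stable systems, for which $|h_t|\le C\rho^t$ with some $\rho<1$.

A *model of order $r$* is a quotient $Q/P$ of real polynomials, with $P$ monic of degree $r$ and $\deg Q\le r$. It is *stable* if all zeros of $P$ lie in the open unit disc. We denote by $\nu$ the number of zeros of $P$ in $|z|>1$.

**Definition 1.** Let $\sigma_1,\dots,\sigma_k\in\Omega$ be a list that is invariant under conjugation, with repetitions allowed. The model $Q/P$ *matches $k$ moments* of $G$ at these points if $z^{-r}(PG-Q)$ vanishes at each of them, to at least its multiplicity in the list.

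At finite points this is the notion used in [6]. The moments at $\infty$ are the Markov parameters $h_0,h_1,\dots$.

### 2.2 The order of stable moment matching

Throughout, $E\subseteq\Omega$ is nonempty, closed in the Riemann sphere, and satisfies $E=E^*$. Examples are a frequency band, a set of Krylov shifts, and the set $\{\infty\}$.

**Definition 2.** The number $r_k(G,E)$ is the least order of a stable model that matches at least $k$ moments of $G$ at points of $E$.

The points may depend on $G$ and $k$ in any way. Given $k$ points and any monic $P$ of degree $k-1$, Hermite interpolation provides a matching $Q$; see [6, Section 5]. Allowing one additional point for conjugate symmetry, we obtain
$$r_k(G,E)\le k. \tag{1}$$

**Example 3.** Let $G(z)=\sum_{t=1}^{n}2^{t-1}z^{-t}$. Its first $n+1$ Markov parameters are those of $1/(z-2)$. A model of order $r<n$ matching $r+2$ of them therefore satisfies $P(2)=0$. Hence $r_k(G,\{\infty\})=k-1$ for $k\le n+1$. For larger $k$, however, $G$ itself is a stable model of order $n$.

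An obstruction over a finite range of $k$ is thus easy to produce. We ask whether it can persist for one fixed system, which is then necessarily of infinite order.

**Problem 1.** How close can $r_k(G,E)$ remain to $k$, for a fixed stable system and all large $k$?

**Problem 2.** For which sets $E$ does every $G\in\mathcal G$ satisfy $\liminf_{k\to\infty}r_k(G,E)/k\le\frac12$?

## 3 Stable moment matching when a frequency is missing

We start from the standard orthogonality relations of rational interpolation. Let $\omega$ be a nonzero real multiple of $\prod_{\sigma_i\ne\infty}(z-\sigma_i)$. In the next two lemmas, $U$ is a finite union of bounded smooth Jordan domains with disjoint closures.

**Lemma 4.** *Suppose that the closure of $U$ does not meet $E$. Let $G$ extend meromorphically to a neighbourhood of the complement of $U$, with no poles in $E$. Let a model of order $r$ match $k$ moments of $G$ in $E$. If a polynomial $T$ of degree at most $k-r-2$ cancels all poles of $G$ outside $U$, then*
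$$\oint_{\partial U}\frac{PTG}{\omega}\,dz=0. \tag{2}$$

*Proof.* The function $T(PG-Q)/\omega$ is analytic outside $U$. At infinity it is $O(z^{\deg T+r-k})=O(z^{-2})$, so its integral over $\partial U$ vanishes. The integral of $TQ/\omega$ vanishes because this function is analytic on the closure of $U$. ∎

Our systems are built from the blocks
$$b(z)=\sum_{i=0}^{n-1}\frac{(y-c)^i}{(z-c)^{i+1}}=\frac1{z-y}\left[1-\Big(\frac{y-c}{z-c}\Big)^{n}\right],\qquad |c|<1<|y|. \tag{3}$$
The only pole of $b$ is the stable pole $c$. Away from $c$, however, $b$ imitates an unstable pole at $y$. Truncated geometric series are a classical source of spurious Padé poles at a sparse set of orders; see Gammel's example in [5], and also [14]. We will use many blocks at once, so that a stable denominator cannot suppress all the imitated poles.

**Lemma 5.** *Let $c,y\in U$ have distance at least $\kappa$ from $\partial U$, and let $H$ be analytic on the closure of $U$. Then*
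$$\left|\frac1{2\pi i}\oint_{\partial U}Hb\,dz-H(y)\right|\le\frac{\operatorname{length}(\partial U)}{2\pi\kappa}\Big(\frac{|y-c|}{\kappa}\Big)^{n}\max_{\partial U}|H|.$$

*Proof.* Use the last expression in (3). Apply Cauchy's formula to the first term and estimate the second directly. ∎

In this section and the next, we assume $\mathbb T\not\subseteq E$ and use the following notation. Choose a nonreal $\zeta_0\in\mathbb T\setminus E$. Choose $0<d<\frac12$ such that the closed disc of radius $2d$ about $\zeta_0$ meets neither $E$ nor $\mathbb R$. Let $D$ be the open disc of radius $d$ about $\zeta_0$, and put
$$\psi(\theta)=\zeta_0\exp\Big(\frac{id}{4}\cos\theta\Big),\qquad I=\psi(\mathbb R).$$
Then $I$ is an arc of $\mathbb T$ within distance $d/4$ of $\zeta_0$, and $\psi$ maps the strip $|\operatorname{Im}\theta|\le1$ into $D$.

Normalize $\omega$ by $|\omega(\zeta_0)|=1$. Its zeros have distance at least $2d$ from $\zeta_0$, so
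$$2^{-k}\le|\omega|\le2^k\quad\text{on the closure of }D\cup D^*. \tag{4}$$

Our first main result addresses Problem 1.

**Theorem 6.** *Let $\mathbb T\not\subseteq E$ and $0<\varepsilon<\frac12$. There exist $G\in\mathcal G$ and $C>0$ such that every model of order $r$ that matches $k$ moments of $G$ in $E$ satisfies*
$$k-r\le C\sqrt{\nu+1}\;k^{1/2+\varepsilon}. \tag{5}$$
*In particular, $k-Ck^{1/2+\varepsilon}\le r_k(G,E)\le k$ for all $k\ge1$.*

*Proof.* Fix an integer $a>1/\varepsilon$, so that $a\ge3$. The letter $C$ denotes constants that depend only on $E$, the choices above, $\varepsilon$ and $a$.

*Step 1: the system.* For $2^p\le j<2^{p+1}$, $p\ge0$, put
$$\theta_j=\pi\,\frac{2(j-2^p)+1}{2^{p+1}}.$$
If $N$ is a power of two, then $\theta_1,\dots,\theta_{N-1}$ are exactly the multiples of $\pi/N$ in $(0,\pi)$. Define
$$\zeta_j=\psi(\theta_j),\qquad n_j=j^a,\qquad c_j=(1-n_j^{-3})\zeta_j,\qquad y_j=(1+n_j^{-4})\zeta_j.$$
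Let $b_j$ be the block (3) with parameters $c_j,y_j,n_j$, and set
$$G=\sum_{j\ge1}j^{-j}\,(b_j+b_j^*).$$

If $|z|\ge1-\frac12n_j^{-4}$, then $|z-c_j|\ge\frac12n_j^{-3}$ and
$$\frac{|y_j-c_j|}{|z-c_j|}\le\frac{1+1/n_j}{1-1/(2n_j)}\le1+\frac3{n_j}.$$
Hence $|b_j(z)|\le2e^3j^{4a}$ there. Cauchy's estimate gives
$$|h_t|\le C\sum_{j\ge1}j^{4a-j}e^{-t/(2j^{4a})}\le C\sup_{j\ge1}e^{-j-t/(2j^{4a})}\le C\exp\big(-\tfrac12t^{1/(4a+1)}\big).$$
Thus $G\in\mathcal G$. The series also converges locally uniformly away from $I\cup I^*$ and the points $c_j,\bar c_j$. So $G$ is meromorphic off $I\cup I^*$, with poles only at those points.

*Step 2: a function of controlled growth.* Consider a model matching $k$ moments in $E$. We may assume $k>r$ and, by enlarging the constant in (5), that $k$ is large. Let $N$ be the least power of two with
$$N\ge\sqrt{(\nu+1)k}\,\log k.$$
It suffices to prove
$$k-r\le10N^{1+1/a}. \tag{6}$$
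Indeed, $\nu+1\le k$ gives $N\le2k\log k$, and then (6) implies (5) because $1/a<\varepsilon$.

Suppose that (6) fails. Then $N<k/10$, so $\tau=N/k$ satisfies
$$\frac1N\le\tau\le\frac1{10},\qquad N\tau\ge(\nu+1)\log^2k. \tag{7}$$
Put $J=\lfloor N^{1/a}\rfloor$, so that $n_j\le N$ exactly when $j\le J$. Define
$$T_0=\prod_{j\le J}\big((z-c_j)(z-\bar c_j)\big)^{n_j}.$$
Since $\deg T_0\le2JN$, the failure of (6) gives
$$\deg T_0+2N\le k-r-2. \tag{8}$$

Let $F$ be the positive multiple of $PT_0/\omega$ with $\max_I|F|=1$. The polynomial $PT_0$ has degree at most $k$. By the Bernstein–Walsh inequality [16], its supremum on $D$ is at most $C^k$ times its maximum on $I$. Together with (4), this gives $|F|\le e^{Ck}$ on $D$. The three-lines theorem now yields
$$|F(\psi(\theta))|\le e^{Ck|\operatorname{Im}\theta|},\qquad|\operatorname{Im}\theta|\le1. \tag{9}$$

*Step 3: $F$ is very small at the imitated poles.* Let $U_+=\psi(\{|\operatorname{Im}\theta|<\tau\})$ and $U=U_+\cup U_+^*$. The set $U_+$ is the image, under a fixed bi-Lipschitz conformal map, of the interior of the ellipse with semi-axes $\cosh\tau$ and $\sinh\tau$. That ellipse has distance $\cosh\tau-1\ge\tau^2/2$ from $[-1,1]$.

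Consequently $\partial U$ has length at most $C$ and distance at least $1/(CN^2)$ from $I\cup I^*$. By (9) and $F=F^*$, we have $|F|\le C^N$ on the closure of $U$. For $j>J$, the points $c_j,y_j$ lie within $N^{-3}$ of $I$. They therefore belong to $U_+$ and have distance at least $1/(CN^2)$ from $\partial U$.

For $J<l<N$, define the polynomial
$$T_l=\frac1{z-y_l}\prod_{J<j<N}(z-y_j)(z-\bar y_j).$$
Its degree is less than $2N$, and $|T_l|\le C^N$ on the closure of $U$. We claim that
$$|T_l(y_l)|\ge C^{-N}. \tag{10}$$
The numbers $\cos\theta_j$, $j<N$, are the zeros of the Chebyshev polynomial of the second kind of degree $N-1$. Hence
$$\prod_{j<N,\ j\ne l}|\cos\theta_l-\cos\theta_j|=\frac{N}{2^{N-1}\sin^2\theta_l}\ge2^{-N}.$$
Each factor is at most $2$, so deleting those with $j\le J$ leaves at least $4^{-N}$. Moreover,
$$|y_l-y_j|\ge|\zeta_l-\zeta_j|\ge C^{-1}|\cos\theta_l-\cos\theta_j|,\qquad |y_l-\bar y_j|\ge2d. \tag{11}$$
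This proves (10).

By (8), Lemma 4 applies to $T_0T_l$ and gives $\oint_{\partial U}FT_lG\,dz=0$. Divide by $2\pi i$ and integrate the series term by term.

The terms with $j\le J$ vanish, since $T_0b_j$ and $T_0b_j^*$ are polynomials. For $j>J$ we have $n_j>N$ and $|y_j-c_j|\le2N^{-3}$. By Lemma 5, the $j$-th term equals
$$j^{-j}\big[(FT_l)(y_j)+(FT_l)(\bar y_j)\big]$$
up to an error of at most $j^{-j}C^NN^{-N}$. For $J<j<N$ all these values vanish, except possibly the one at $y_l$. The values with $j\ge N$ contribute at most $C^N\sum_{j\ge N}j^{-j}\le 2C^NN^{-N}$.

Using (10), we obtain $l^{-l}|F(y_l)|\le C^NN^{-N}$. Since $J<N/4$ for large $k$,
$$|F(y_l)|\le C^NN^{-N/2}\qquad\text{for }N/4\le l<N/2. \tag{12}$$

*Step 4: $F$ cannot be so small at all these points.* Choose $\theta_*\in[0,\pi]$ with $|F(\psi(\theta_*))|=1$, and put
$$f(w)=F\big(\psi(\theta_*+\tau w)\big).$$
Then $|f(0)|=1$, and (9) gives $|f|\le e^{CN}$ for $|w|\le1$.

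The angles $\theta_l$ with $N/4\le l<N/2$ are the odd multiples of $2\pi/N$ in $(0,\pi)$. At least $N\tau/(20\pi)-1$ of them satisfy $|\theta_l-\theta_*|\le\tau/5$. Among these indices, discard $l$ if $P$ has a zero within $\frac12N^{-4a}$ of $y_l$.

Such a zero lies in $|z|>1$, because $|y_l|-1\ge N^{-4a}$. By (11), the points $y_l$ are at least $1/(CN^2)$ apart, so one zero accounts for at most one index. Thus at most $\nu$ indices are discarded. By (7), the number $m$ of remaining indices satisfies
$$m\ge\frac{N\tau}{100}\ge\frac{\log^2k}{100}.$$

For each remaining $l$ there is $\tilde\theta_l$ with $\psi(\tilde\theta_l)=y_l$ and $|\tilde\theta_l-\theta_l|\le CN^{-2a}$. Indeed, it suffices to solve $\cos\tilde\theta_l=\cos\theta_l+u$ for a certain $|u|\le CN^{-4a}$. The monic quadratic $x^2-2(\cos\theta_l+u)x+1$ has modulus $2|u|$ at $e^{i\theta_l}$, so it has a root within $\sqrt{2|u|}$ of that point.

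The points $w_l=(\tilde\theta_l-\theta_*)/\tau$ satisfy $|w_l|\le\frac14$. Their real parts differ pairwise by at least $1/(N\tau)\ge1/(100m)$.

Every zero of $PT_0$ has distance at least $\frac12N^{-4a}$ from each remaining $y_l$. As $\psi$ is Lipschitz on the strip, every zero of $f$ in the unit disc has distance at least $\kappa=N^{-4a}/C$ from each $w_l$. For large $k$ we have $\log(1/\kappa)\le m$. Lemma A.1 therefore gives
$$\max_l|F(y_l)|=\max_l|f(w_l)|\ge e^{-CN}.$$
This contradicts (12) for large $k$. Hence (6) holds, and so does (5).

The last assertion follows from (1) and the case $\nu=0$, since $x-Cx^{1/2+\varepsilon}$ is increasing wherever it is positive. ∎

**Remark 7.** Inequality (5) also describes unstable models. For fixed $\alpha<1$, every model with $r\le\alpha k$ has $\nu+1\ge C^{-2}(1-\alpha)^2k^{1-2\varepsilon}$. This applies in particular to models of the generic order, about $k/2$.

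**Remark 8.** An input-output record of length $k$, started from rest with nonzero first input, is equivalent to the first $k$ Markov parameters. For the system of Theorem 6 with $E=\{\infty\}$, a stable model reproducing such a record from rest therefore needs $k-O(k^{1/2+\varepsilon})$ states.

The error term cannot be replaced by a constant. Fix $G\in\mathcal G$ and $q\ge1$, and let $v_t=(h_{t+1},\dots,h_{t+q})$. These vectors tend to zero, and finitely many of them span the rest. For all large $r$ we can thus write $v_r=\sum_{i<r}\alpha_iv_i$ with real $\alpha_i$ and $\sum|\alpha_i|<1$. The stable denominator $z^r-\sum\alpha_iz^i$ then allows $r+q+1$ Markov parameters to be matched. Hence $k-r_k(G,\{\infty\})\to\infty$.

## 4 Stable moment matching for exponentially stable systems

The poles of the preceding system accumulate on $\mathbb T$. With a positive stability margin, the order can still be forced above any fixed fraction of $k$ less than one.

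**Theorem 9.** *Let $\mathbb T\not\subseteq E$ and $0<\varepsilon<1$. There exist $G\in\mathcal G_{\exp}$, $\delta>0$ and $k_0$ with the following property. If a model of order $r\le(1-\varepsilon)k$ matches $k\ge k_0$ moments of $G$ in $E$, then $P$ has a zero in $|z|\ge1+\delta/2$.*

*Proof.* Let $M=\lceil32/\varepsilon\rceil$. Choose distinct $\zeta_1,\dots,\zeta_M\in I$ and put $\zeta_{j+M}=\zeta_j$ for $j\ge1$. Let $\delta>0$ be smaller than $d/4$ and than a quarter of the least distance between these $M$ points. Below, constants $C$ may depend on $M$, $d$ and the points, but not on $\delta$, $k$ or the model.

Let $b_j$ be the block (3) with
$$n_j=2^j,\qquad c_j=(1-\delta)\zeta_j,\qquad y_j=(1+\delta)\zeta_j,$$
and set
$$G=\sum_{j\ge1}8^{-n_j}(b_j+b_j^*).$$
If $|z-c_j|\ge\delta/2$, then $|b_j(z)|\le2n_j4^{n_j}/\delta$. So $G$ is analytic outside the closed discs of radius $\delta/2$ about the points $c_j,\bar c_j$. In particular, $G\in\mathcal G_{\exp}$.

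Consider a model as in the statement, with $k$ large. Choose $J>M$ such that $N=2^J$ satisfies $\varepsilon k/16<N\le\varepsilon k/8$. For $1\le l\le M$, define
$$T_0=\prod_{J-M<j\le J}\big((z-c_j)(z-\bar c_j)\big)^{n_j},\qquad T_l=\frac1{z-y_l}\prod_{j=1}^M(z-y_j)(z-\bar y_j).$$
By periodicity, $T_0$ cancels the poles of all blocks with $j\le J$. Also, for large $k$,
$$\deg(T_0T_l)\le4N+2M\le k-r-2.$$
The point $c_l$ is a zero of $T_0$ of multiplicity at most $N$. All other zeros of $T_0T_l$ have distance at least $1/C$ from $y_l$. Therefore
$$|(T_0T_l)(y_l)|\ge C^{-k}\delta^N. \tag{13}$$

Let $\lambda_1,\dots,\lambda_r$ be the zeros of $P$, and put $\tilde P=\prod_i(z-\lambda_i)/(1+|\lambda_i|)$. With $U=D\cup D^*$, the function $H_l=\tilde PT_0T_l/\omega$ is bounded by $C^k$ on $\partial U$. Lemma 4 gives $\oint_{\partial U}H_lG\,dz=0$.

The blocks with $j\le J$ contribute nothing to this integral. For the others $n_j\ge2N$, and Lemma 5 with $\kappa=d/2$ yields
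$$|H_l(y_l)|\sum_{j>J,\ j\equiv l\ (\mathrm{mod}\ M)}8^{-n_j}\le C^k\delta^{2N}.$$
The sum is at least $8^{-2^MN}\ge C^{-k}$. By (4) and (13), it follows that $|\tilde P(y_l)|\le C^k\delta^N$. Since $MN\ge2k$,
$$\prod_{l=1}^M|\tilde P(y_l)|\le C^k\delta^{2k}. \tag{14}$$

Suppose that all $|\lambda_i|<1+\delta/2$. Each $\lambda_i$ then has distance at least $\delta/2$ from the nearest $y_l$, and distance at least $1/C$ from the others. So the product in (14) is at least $(\delta/C)^k$. This forces $\delta\ge1/C$, with a constant independent of $\delta$. Choosing $\delta$ below this threshold proves the theorem. ∎

**Example 10.** Take $E=\{\infty\}$ and $\varepsilon=\frac12$. The function $g(w)=G(1/w)$ is analytic on the closed unit disc. In the variable $z$, its $n$-th diagonal Padé approximant is $Q/P$, where $\deg P\le n$ and $PG-Q=O(z^{-n-1})$.

Cancelling common factors preserves this relation. In lowest terms the approximant is thus a model of some order $r\le n$ that matches $r+n+1$ Markov parameters. By Theorem 9, every approximant with large $n$ has a pole in $|w|\le(1+\delta/2)^{-1}$. No subsequence converges locally uniformly to $g$ in the unit disc. This recovers the failure of the Baker–Gammel–Wills conjecture, first proved in [13] and [7].

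## 5 Stable moment matching on the whole unit circle

We now show that the obstruction disappears when every frequency is available. In this section we use the variable $w=1/z$ and write $g(w)=\sum h_tw^t$. All function spaces are real and consist of functions with real Taylor coefficients. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on $\mathbb T$, with normalized arc length.

Let $s_1(g)\ge s_2(g)\ge\cdots$ be the singular values of the Hankel matrix $\mathcal H(g)=(h_{i+j+1})_{i,j\ge0}$. Since $\|\mathcal H(g)\|\le\|g\|_\infty$,
$$|s_m(g)-s_m(g_0)|\le\|g-g_0\|_\infty. \tag{15}$$

The next lemma turns an accurate stable approximation into an exact stable interpolant of the same order.

**Lemma 11.** *Let $G\in\mathcal G$, $1\le m\le n$, $L\ge1$ and $K=17n^2\sqrt L$. Let $g_0=q_0/p_0$, where $p_0,q_0$ are real, $\deg q_0\le n$, and*
$$p_0=\prod_{i=1}^n(1-\lambda_iw),\qquad|\lambda_i|\le1-1/L.$$
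*Suppose that $s=s_m(g_0)>0$ and $8K\|g-g_0\|_\infty\le s$. Then a stable model $\hat g$ of order $n$ agrees with $g$ on a conjugate-symmetric set of at least $2m+1$ points of $\mathbb T$, and $\|g-\hat g\|_\infty\le s/4$.*

*Proof.* Define the Blaschke product $B(w)=w^np_0(1/w)/p_0(w)$ and the spaces
$$X=\{u/p_0:\deg u\le n\},\qquad Y=\{u/p_0^2:\deg u\le2n\}.$$
Both $X$ and $g_0X$ lie in $Y$.

*Step 1: a space of corrections.* For $\alpha=u/p_0\in X$, let $\tilde\alpha=w^nu(1/w)/p_0$. This map is a linear $L^2$ isometry of $X$ onto itself. On $\mathbb T$ we have
$$\overline{wB}\,\alpha=\bar w\,\tilde\alpha(\bar w),$$
which has only negative Fourier modes. For $\alpha,\beta\in X$, the nonnegative Fourier coefficients of $\overline{wB}(g_0\alpha-\beta)$ therefore form the vector $\mathcal H(g_0)\tilde\alpha$. Here functions are identified with their coefficient sequences.

The space $X$ contains $g_0$ and is invariant under $v\mapsto(v-v(0))/w$. So it contains the range of the symmetric matrix $\mathcal H(g_0)$. Let $A\subseteq X$ consist of those $\alpha$ for which $\tilde\alpha$ lies in the span of the first $m$ singular vectors. Then
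$$\|g_0\alpha-\beta\|_2\ge s\|\alpha\|_2\qquad(\alpha\in A,\ \beta\in X). \tag{16}$$
Consequently $V=g_0A\oplus X$ has dimension $n+m+1$, and codimension $n-m$ in $Y$.

*Step 2: the interpolation points.* Put $\Theta=wB^2$. On $\mathbb T$,
$$1\le|\Theta'(w)|=1+2\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|w-\lambda_i|^2}\le5nL.$$
Let $w_1,\dots,w_{2n+1}$ be the solutions of $\Theta=1$, which form a conjugate-symmetric set. By Lemma A.2, every $v\in Y$ satisfies
$$\|v\|_2^2\le\sum_i|v(w_i)|^2,\qquad\|v\|_\infty^2\le5nL\,\|v\|_2^2. \tag{17}$$

Use as coordinates on $Y$ the values $v(w_i)$ at real $w_i$, together with the real and imaginary parts of $v(w_i)$ for $\operatorname{Im}w_i>0$. Write a basis of $V$ in these $2n+1$ coordinates, and select $\dim V$ coordinates whose minor has the largest modulus. By Cramer's rule, on $V$ every coordinate is a combination of the selected ones, with coefficients of modulus at most one.

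The $n-m$ omitted coordinates involve at most $2(n-m)$ of the points $w_i$, counting conjugates. The other points form a conjugate-symmetric set $S$ with $|S|\ge2m+1$.

Let $f$ have real Taylor coefficients and be continuous on the closed disc. Define $\Pi f\in V$ as the element with the same selected coordinates as $f$. Then $\Pi f=f$ on $S$, and (17) gives
$$\|\Pi f\|_2^2\le2(2n+1)^3\|f\|_\infty^2\le54n^3\|f\|_\infty^2.$$
Write $\Pi f=g_0\alpha_f-\beta_f$ with $\alpha_f\in A$ and $\beta_f\in X$. By (16) and (17),
$$\|\Pi f\|_\infty\le K\|f\|_\infty,\qquad\|\alpha_f\|_\infty\le\frac Ks\|f\|_\infty. \tag{18}$$

*Step 3: the model.* Let $e=g-g_0$. By (18), the affine map $\alpha\mapsto-\alpha_{(1+\alpha)e}$ is a contraction of $A$ in the supremum norm, with constant at most $\frac18$. Its fixed point satisfies $\|\alpha\|_\infty\le\frac17$ and
$$g_0\alpha-\beta=-\Pi\big((1+\alpha)e\big)$$
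for some $\beta\in X$. Define
$$\hat g=\frac{g_0+\beta}{1+\alpha}.$$
After multiplication by $p_0$, numerator and denominator are real polynomials of degree at most $n$. The denominator has no zero in the closed unit disc, so $\hat g$ is a stable model of order $n$. Moreover,
$$(1+\alpha)(g-\hat g)=(1+\alpha)e-\Pi\big((1+\alpha)e\big).$$
Hence $\hat g=g$ on $S$, and
$$\|g-\hat g\|_\infty\le\tfrac43(1+K)\|e\|_\infty\le2K\|e\|_\infty\le s/4.\qquad∎$$

**Theorem 12.** *Let $G\in\mathcal G$ and $0<\varepsilon\le\frac12$. For infinitely many $m$, there is a stable model $\hat G$ of order $\lfloor(1+\varepsilon)m\rfloor$ that interpolates $G$ at $2m+1$ or more distinct points of $\mathbb T$ and satisfies*
$$\|G-\hat G\|_\infty\le s_m(g).$$

*Proof.* If $G$ is rational, take $G$ itself, multiplying numerator and denominator by a power of $z$. Otherwise all $s_m=s_m(g)$ are positive. Put $\varphi_m=\log(1/s_m)$.

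Choose $0<\gamma\le1$ such that $\sum_{t>L}|h_t|\le\exp(-L^\gamma)$ for all large $L$. A polynomial of degree $m-1$ has Hankel rank at most $m-1$. So (15) gives
$$\varphi_m\ge(m-1)^\gamma \tag{19}$$
for large $m$. For such $m$ define
$$n=\lfloor(1+\varepsilon)m\rfloor,\qquad L=\lceil(2\varphi_m)^{1/\gamma}\rceil.$$
By (19), $L\ge2(m-1)\ge n$.

We first show that infinitely many $m$ satisfy
$$s_{n+1}\le L^{-4}s_m. \tag{20}$$
If not, then $\varphi_{n+1}\le\varphi_m+4\log L\le\varphi_m+\sqrt{\varphi_m}$ for all large $m$. Along the sequence $m_{i+1}=\lfloor(1+\varepsilon)m_i\rfloor+1$, this gives $\varphi_{m_i}=O(i^2)$. But $m_i$ grows geometrically, which contradicts (19).

Fix a large $m$ satisfying (20). Let $g_L$ be the Taylor polynomial of $g$ of degree $L$, so that $\|g-g_L\|_\infty\le s_m^2$. Put $\rho=1-1/L$ and $\tilde g(w)=g_L(w/\rho)$.

The Hankel matrices of $g_L$ and $\tilde g$ vanish outside their leading $L\times L$ blocks. The second block is the first multiplied on both sides by $\operatorname{diag}(\rho^{-i-1/2})_{0\le i<L}$, whose norm is at most $4$. Therefore
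$$s_{n+1}(\tilde g)\le16(s_{n+1}+s_m^2).$$

Lemma A.3 gives a stable model $\tilde g_0$ of order at most $n$ with $\|\tilde g-\tilde g_0\|_\infty\le2Ls_{n+1}(\tilde g)$. The function $g_0(w)=\tilde g_0(\rho w)$ has the form required in Lemma 11, with some $\lambda_i=0$ if necessary. By the maximum principle and (20),
$$\|g-g_0\|_\infty\le33L(s_{n+1}+s_m^2)\le33(L^{-3}+Ls_m)\,s_m.$$

Here $K\le17L^{5/2}$, and $s_m=e^{-\varphi_m}$ decays faster than every power of $L$. Hence $K\|g-g_0\|_\infty/s_m\to0$ along the indices satisfying (20). For large such $m$, (15) gives $\frac12s_m\le s_m(g_0)\le2s_m$, and Lemma 11 provides the required model. ∎

By (15), every stable model of order less than $m$ has error at least $s_m(g)$. The interpolant of Theorem 12 is thus at least as accurate as all of them. Its number of matched moments is also asymptotically best possible in general.

**Example 13.** Let $G(z)=\int_0^{1/2}(z-x)^{-1}dx$, which belongs to $\mathcal G_{\exp}$. Suppose that a model of order $r$ matches $k\ge2r+2$ moments anywhere in $\Omega$. Lemma 4, with $T=P$ and $U=\{|z|<\frac34\}$, gives
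$$\int_0^{1/2}\frac{P(x)^2}{\omega(x)}\,dx=0.$$
This is impossible, because $\omega$ is real and has no zero on the interval. Hence $r_k(G,\Omega)\ge(k-1)/2$.

We can now answer Problem 2.

**Corollary 14.** *Let $E\subseteq\Omega$ be nonempty, closed and conjugate-symmetric, and let $\mathcal C$ be either $\mathcal G$ or $\mathcal G_{\exp}$. Then*
$$\sup_{G\in\mathcal C}\ \liminf_{k\to\infty}\frac{r_k(G,E)}k=\begin{cases}\frac12&\text{if }\mathbb T\subseteq E,\\[2pt]1&\text{otherwise.}\end{cases}$$

*Proof.* The first case follows from Theorem 12 and Example 13. The second follows from (1) and Theorem 9. ∎

## 6 Conclusion

For the systems considered here, the worst-case asymptotic price of stability depends only on whether the closed set of available interpolation points contains every frequency. If it does, stable and accurate models of nearly the generic order exist for infinitely many numbers of moments. If it does not, then for some fixed stable system no choice of points improves on pole placement by more than $O(k^{1/2+\varepsilon})$ states.

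We have not determined whether the exponent $\frac12$ in Theorem 6 is optimal, or whether Theorem 12 holds for all large $m$. The points in Theorem 12 depend on the system, and selecting them from a limited amount of data also remains open.

## References

[1] A. C. Antoulas and B. D. O. Anderson. On the problem of stable rational interpolation. *Linear Algebra Appl.*, 122–124:301–329, 1989.

[2] A. C. Antoulas, J. A. Ball, J. Kang and J. C. Willems. On the solution of the minimal rational interpolation problem. *Linear Algebra Appl.*, 137/138:511–573, 1990.

[3] A. Astolfi. Model reduction by moment matching for linear and nonlinear systems. *IEEE Trans. Automat. Control*, 55:2321–2336, 2010.

[4] G. A. Baker, J. L. Gammel and J. G. Wills. An investigation of the applicability of the Padé approximant method. *J. Math. Anal. Appl.*, 2:405–418, 1961.

[5] G. A. Baker and P. Graves-Morris. *Padé Approximants*, second edition. Cambridge University Press, 1996.

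[6] A. M. Burohman, B. Besselink, J. M. A. Scherpen and M. K. Camlibel. From data to reduced-order models via moment matching. arXiv preprint, November 2020.

[7] V. I. Buslaev. On the Baker–Gammel–Wills conjecture in the theory of Padé approximants. *Sb. Math.*, 193:811–823, 2002.

[8] C. I. Byrnes and A. Lindquist. The stability and instability of partial realizations. *Systems Control Lett.*, 2(2), 1982.

[9] D. N. Clark. One dimensional perturbations of restricted shifts. *J. Analyse Math.*, 25:169–191, 1972.

[10] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Internat. J. Control*, 39:1115–1193, 1984.

[11] I. V. Gosea and A. C. Antoulas. Stability preserving post-processing methods applied in the Loewner framework. *IEEE Workshop on Signal and Power Integrity*, 2016.

[12] S. Gugercin, A. C. Antoulas and C. Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. *SIAM J. Matrix Anal. Appl.*, 30:609–638, 2008.

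[13] D. S. Lubinsky. Rogers–Ramanujan and the Baker–Gammel–Wills (Padé) conjecture. *Ann. of Math.*, 157:847–889, 2003.

[14] W. F. Mascarenhas. Robust Padé approximants may have spurious poles. arXiv:1309.5753, 2013.

[15] A. J. Mayo and A. C. Antoulas. A framework for the solution of the generalized realization problem. *Linear Algebra Appl.*, 425:634–662, 2007.

[16] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

## A Auxiliary results

The first lemma is a discrete version of the classical minimum modulus estimate.

**Lemma A.1.** *Let $f$ be analytic on the closed unit disc, with $|f(0)|=1$ and $|f|\le e^A$. Let $0<b,\kappa\le1$. Suppose that the points $w_1,\dots,w_m$ satisfy $|w_l|\le\frac14$, that their real parts differ pairwise by at least $b/m$, and that each has distance at least $\kappa$ from the zeros of $f$ in the disc. Then*
$$\max_l\log|f(w_l)|\ge-2A\Big(1+\log\frac{2e}b+\frac1m\log\frac1\kappa\Big).$$

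*Proof.* Let $a_1,\dots,a_q$ be the zeros of $f$ in $|w|<\frac12$. Jensen's formula gives $q\le A/\log2\le2A$.

Let $B$ be the Blaschke product of the disc $|w|<\frac12$ with these zeros. The function $A-\log|f/B|$ is harmonic and nonnegative on that disc, and is at most $A$ at the origin. By Harnack's inequality it is at most $3A$ for $|w|\le\frac14$. There each Blaschke factor has modulus at least $|w-a_i|$, so
$$|f(w_l)|\ge e^{-2A}\prod_{i=1}^q|w_l-a_i|.$$

Fix $i$ and order the points $w_l$ by their distance from $a_i$. The first distance is at least $\kappa$. For $j\ge1$, the $(j+1)$-st is at least $jb/(2m)$. Hence
$$\prod_{l=1}^m|w_l-a_i|\ge\kappa\Big(\frac b{2m}\Big)^{m-1}(m-1)!\ge\kappa\Big(\frac b{2e}\Big)^m.$$
Averaging $\log|f(w_l)|$ over $l$ gives the result. ∎

The second lemma is the finite-dimensional case of Clark's orthogonal bases [9].

**Lemma A.2.** *Let $\Theta$ be a Blaschke product with zeros $a_1,\dots,a_q$, where $q\ge1$. The equation $\Theta=1$ has $q$ distinct solutions $w_i\in\mathbb T$. Every $v=u/\prod_i(1-\bar a_iw)$ with $\deg u<q$ satisfies*
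$$\|v\|_2^2=\sum_{i=1}^q\frac{|v(w_i)|^2}{|\Theta'(w_i)|},\qquad|v(\xi)|^2\le|\Theta'(\xi)|\,\|v\|_2^2\quad(\xi\in\mathbb T).$$

*Proof.* The argument of $\Theta$ increases strictly along $\mathbb T$, by $2\pi q$ in total. This gives the $q$ solutions.

With complex coefficients, the functions $v$ form the $q$-dimensional space $H^2\ominus\Theta H^2$. Its reproducing kernel at $\xi\in\mathbb T$ is $(1-\overline{\Theta(\xi)}\Theta(w))/(1-\bar\xi w)$, with squared norm $|\Theta'(\xi)|$. The kernels at the $w_i$ are mutually orthogonal. The two claims are Parseval's identity and the Cauchy–Schwarz inequality. ∎

The last lemma follows from the error bound for balanced truncation.

**Lemma A.3** ([10]). *If $g$ is a stable model of order at most $L$, then for every $n$ there is a stable model $g_0$ of order at most $n$ with $\|g-g_0\|_\infty\le2L\,s_{n+1}(g)$.*

*Proof.* Pass to continuous time by the bilinear transformation, which preserves order, stability, the supremum norm and the Hankel singular values. In a minimal balanced realization, discard all states whose singular value is at most $s_{n+1}(g)$. The truncated model is stable, and its error is at most twice the sum of the discarded singular values [10]. ∎
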